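# Invariants of Fixed Shape Are Complete for Expected Run-Times of Countable-State Probabilistic Programs with Demonic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathsf{ert}$ calculus of Kaminski, Katoen, Matheja and Olmedo proves lower bounds on expected run-times with $\omega$-invariants, which are arbitrary infinite sequences of functions. We show that four functions, combined by one fixed formula, suffice. On countable state spaces, our rule yields the exact expected run-time, finite or infinite, of every program with discrete sampling, nested loops and demonic choice. This includes run-times that no scheduler attains, which cannot be certified by fixing a scheduler and analyzing a Markov chain. If all expected run-times are finite, two functions suffice and angelic choice may be added. In both cases, if sampling has finite support, a second rule with finitely many one-step inequalities is also complete. For angelic choice together with infinite run-times, we prove that no semialgebraic family of approximate subinvariants is complete.

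## 1 Introduction

Randomized algorithms are usually judged by their expected run-time, and an analysis is tight only when its upper bound is matched by a lower bound. If some decisions are left to an adversary, called a scheduler, the relevant quantity is the supremum over all schedulers. Consider, for $a\in\{2,4\}$, the program

$$
\begin{aligned}
C_a:\quad&\texttt{while}\,(b=1)\,\bigl\{\ \{b:=0\}\ \Box\ \{\texttt{if}\,(\mathit{coin})\,\{x:=a\cdot x\}\ \texttt{else}\ \{\texttt{halt}\}\}\ \bigr\};\\
&\texttt{while}\,(x>0)\,\{x:=x-1\}.
\end{aligned}
$$

In each round the scheduler either quits, which starts a countdown of length $x$, or bets on a fair coin. Winning multiplies $x$ by $a$, and losing stops the program.

From $b=1$ and $x\ge1$, the expected run-time of $C_2$ is $5+2x$. The upper bound is easy, because $5+2x$ solves the fixed point equation of the loop. The lower bound meets two obstacles. First, every $5+cx$ with $c\ge 2$ solves the same equation. Second, *every* scheduler achieves strictly less than $5+2x$. Hence no proof can proceed by fixing a scheduler, even with a complete rule for Markov chains at hand. For $C_4$ the supremum is infinite, although every deterministic scheduler has finite expected run-time.

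Kaminski, Katoen, Matheja and Olmedo [7] gave sound and complete proof rules for such programs. An upper bound needs one function, an upper invariant. A lower bound needs an $\omega$-invariant, that is, an infinite sequence of functions together with its limit. Their completeness theorem [7, Thm. 6] takes the whole fixed point iteration as this sequence.

We strengthen that theorem by replacing the sequence with finitely many functions. Let $F$ be the characteristic functional of the program. Given real functions $U\ge0$, $I$, $W$ and $V$, put

$$
X_n=\Bigl(nU+I+\frac Wn-\frac V{n^2}\Bigr)^{+}.
$$

Our first rule asks that, along a subsequence, $X_n$ is bounded and satisfies $X_n\le F(X_n)$ up to a uniform error tending to zero. It concludes that the expected run-time is at least $I$, and is infinite where $U>0$. The rule is sound for all programs. On a countable state space, or for countably many inputs, we prove the following.

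1. The rule is complete for the entire language of [7], including infinite run-times (Theorem 2a).
2. If all expected run-times are finite, then $I$ and $V$ suffice, even when demonic and angelic choices are mixed (Theorem 2b).
3. In both cases, if sampling has finite support, there is also a complete rule that checks four inequalities at each state, together with simple conditions on a level function (Theorem 4).
4. For angelic choice with infinite run-times, no semialgebraic formula in place of $X_n$ is complete, whatever the number of functions and parameters (Theorem 5).

One could always hide a sequence of functions in the digits of a single function. Our rules use only arithmetic and comparisons, and the last result shows that completeness is then not automatic.

**Related work.** Hark et al. [6] give an inductive lower-bound rule for loops without nondeterminism, based on conditionally bounded differences. Their necessary and sufficient criterion, uniform integrability, again refers to a limit of iterates. Batz et al. [2] extend the inductive rule for expected outcomes to nondeterministic loops, through a determinization that attains the bound. Wang et al. [15] bound the costs of nondeterministic programs from below under assumptions on updates and termination.

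Closest to our aim is the work of Kura, Unno and Tsukada [8], who certify exact lower bounds with finitely many functions. Their main development needs affine functionals, and they point out that their rule is incomplete and cannot directly establish the bound $\infty$.

Other methods reach an exact value through a family of certificates, one for each precision. Examples are guard strengthening [5] and the rules for probabilities in [1, 10]. Sequences of test functions also appear in criteria for non-ergodicity [14], and a recent calculus for nondeterministic programs still uses $\omega$-invariants for arbitrary loops [13]. Exact certificates are known for finite Markov decision processes [4]. We know of no earlier rule with finitely many functions that is complete for lower bounds on the run-times of infinite-state nondeterministic programs.

Several ingredients of our proofs are classical. Subtracting a small multiple of a fast-growing function is the Phragmén–Lindelöf device. Building a Lyapunov function along an exhaustion by finite sets is familiar from recurrence criteria [11, 10]. We obtain $U$ by the ratio-limit argument of Martin boundary theory [16]. It is also well known that optimal schedulers may fail to exist [12], and $C_4$ is a version of the standard example separating positive almost-sure termination from bounded termination [9].

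**Organization of the paper.** Sections 2 and 3 fix the language and the calculus. Section 4 examines the obstacle created by nondeterminism. Section 5 gives the two rules and proves them sound and complete. Section 6 contains the impossibility result, Section 7 the case studies, and Section 8 the conclusion. Two routine proofs are deferred to the appendix.

## 2 A Language with Demonic and Angelic Choice

Programs are generated by the grammar

$$
\begin{aligned}
C::={}&\texttt{empty}\mid\texttt{skip}\mid\texttt{halt}\mid x:\approx\mu\mid C;C\mid\{C\}\,\Box\,\{C\}\mid\{C\}\,\Diamond\,\{C\}\\
&\mid\texttt{if}\,(\xi)\,\{C\}\,\texttt{else}\,\{C\}\mid\texttt{while}\,(\xi)\,\{C\}.
\end{aligned}
$$

Let $\Sigma$ be the set of program states. In each state, $\mu$ denotes a discrete distribution of values, possibly with infinite support, and $\xi$ denotes a distribution of truth values. We write $[\mu:v]$, $[\xi]$ and $[\neg\xi]$ for the probabilities of $v$, true and false, viewed as functions of the state. The guard $\mathit{coin}$ is true with probability $1/2$, and $:=$ is a deterministic assignment.

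The demonic choice $\Box$ maximizes the run-time, and the angelic choice $\Diamond$ minimizes it. The programs without $\Diamond$ are exactly those of [7]. We keep the cost model used there: assignments, guard evaluations and $\texttt{skip}$ take one time unit each, and $\texttt{halt}$ stops the entire execution at no cost.

Operations and inequalities on functions are pointwise. We write $[A]$ for the indicator of a set or condition $A$, put $r^+=\max\{r,0\}$, and let $0\cdot\infty=0$.

## 3 The Run-Time Calculus

A continuation $f\colon\Sigma\to[0,\infty]$ gives the time spent after a program ends. Table 1 recalls the transformer of [7], with one added line for $\Diamond$.

| $C$ | $\mathsf{ert}[C](f)$ |
|---|---|
| $\texttt{empty}$ | $f$ |
| $\texttt{skip}$ | $1+f$ |
| $\texttt{halt}$ | $0$ |
| $x:\approx\mu$ | $1+\sum_v[\mu:v]\cdot f[x/v]$ |
| $C';C''$ | $\mathsf{ert}[C'](\mathsf{ert}[C''](f))$ |
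| $\{C'\}\,\Box\,\{C''\}$ | $\max\{\mathsf{ert}[C'](f),\mathsf{ert}[C''](f)\}$ |
| $\{C'\}\,\Diamond\,\{C''\}$ | $\min\{\mathsf{ert}[C'](f),\mathsf{ert}[C''](f)\}$ |
| $\texttt{if}\,(\xi)\,\{C'\}\,\texttt{else}\,\{C''\}$ | $1+[\xi]\cdot\mathsf{ert}[C'](f)+[\neg\xi]\cdot\mathsf{ert}[C''](f)$ |
| $\texttt{while}\,(\xi)\,\{C'\}$ | $\operatorname{lfp}X.\ 1+[\neg\xi]\cdot f+[\xi]\cdot\mathsf{ert}[C'](X)$ |

*Table 1. The expected run-time transformer.*

We treat all loops of a program at once, so that no proof obligation contains an inner fixed point. Fix $C$ and $f$, and number the loops of $C$, with loop $i$ being $\texttt{while}\,(\xi_i)\,\{B_i\}$. A *configuration* is a pair $(i,\sigma)$ of a loop and a state. Let $S$ be the set of configurations.

For $X\colon S\to[0,\infty]$, define $\mathsf{ert}_X$ by Table 1, except that loop $i$ returns $X(i,\cdot)$ whatever its continuation. Evaluating $\mathsf{ert}_X[C](f)$ and all the expressions $\mathsf{ert}_X[B_j](X(j,\cdot))$ passes exactly one continuation to each subprogram occurrence. Let $f_i^X$ be the one passed to loop $i$.

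**Definition 1 (Characteristic functional of a program).** Put

$$
F(X)(i,\cdot)=1+[\neg\xi_i]\cdot f_i^X+[\xi_i]\cdot\mathsf{ert}_X[B_i](X(i,\cdot)),\qquad E=\operatorname{lfp}F.
$$

For a single loop with a loop-free body, $F$ is the characteristic functional of [7]. The following instance of Bekić's principle reduces the general case to bounding $E$.

**Lemma 1.** $\mathsf{ert}[C](f)=\mathsf{ert}_E[C](f)$. In particular, if $C$ is itself loop $i$, then $\mathsf{ert}[C](f)=E(i,\cdot)$.

*Proof.* See Appendix A.1. ∎

Let $D$ be the *cost-free* version of $F$, obtained by replacing all unit costs and all finite values of $f$ by $0$.

**Lemma 2 (Basic properties).** Each $s\in S$ has a countable set $\operatorname{succ}(s)\subseteq S$ such that $F(X)(s)$ depends only on the values of $X$ on $\operatorname{succ}(s)$. Moreover:

- **(P1)** $F$ is monotone and preserves suprema of increasing sequences.
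- **(P2)** $F(X+k)\le F(X)+k$ for constants $k\ge0$.
- **(P3)** $F(\theta X)\ge\theta F(X)+(1-\theta)$ for $0<\theta\le1$.
- **(P4)** If $C$ has no angelic choice and $s'\in\operatorname{succ}(s)$, there is $p\in(0,1]$ such that $F(X)(s)\ge pX(s')$ for all $X$.
- **(P5)** $\lambda D(X)=D(\lambda X)\le F(\lambda X)$ for $\lambda>0$. If all distributions have finite support, then $\operatorname{succ}(s)$ is finite, and there is $K_s<\infty$ such that $F(X)(s)\le D(X)(s)+K_s$ for all $X$.

*Proof.* See Appendix A.2. ∎

Call $R\subseteq S$ *closed* if $\operatorname{succ}(s)\subseteq R$ for all $s\in R$. Then $F$ restricts to functions on $R$, and fixed point iteration shows that the least fixed point of the restriction is $E|_R$. From now on, $S$ may therefore be any closed set of configurations.

Our completeness results assume that $S$ is countable. This holds if $\Sigma$ is countable. For arbitrary $\Sigma$, it holds for the configurations reachable from countably many inputs.

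## 4 Run-Times That No Scheduler Attains

Consider $C_a$ with $x\in\mathbb N$ and $f=0$. Write $X^{\rm p}(x)$ and $X^{\rm q}(x)$ for the values of $X$ at the first loop with $b=1$ ("playing") and $b=0$ ("quit"). Write $X^{\rm c}(x)$ for its value at the countdown. Then

$$
\begin{aligned}
F(X)^{\rm p}(x)&=\max\bigl\{2+X^{\rm q}(x),\ \tfrac52+\tfrac12X^{\rm p}(ax)\bigr\},\\
F(X)^{\rm q}(x)&=1+X^{\rm c}(x),\\
F(X)^{\rm c}(x)&=1+[x>0]\cdot\bigl(1+X^{\rm c}(x-1)\bigr).
\end{aligned}\tag{1}
$$

Thus $E^{\rm c}=1+2x$ and $E^{\rm q}=2+2x$.

Call $X$ a *subinvariant* if $X\le F(X)$. Two natural ways to prove a lower bound are to fix a scheduler, and to perturb the candidate linearly into bounded subinvariants. Both fail here.

**Proposition 1.** For $C_2$ we have $E^{\rm p}=5+2x$, and:

(a) from $b=1$ and $x\ge1$, every scheduler, even a randomized one, has expected run-time less than $5+2x$;

(b) there is no $V\colon S\to\mathbb R$ such that $(E-\varepsilon V)^+$ is a bounded subinvariant for arbitrarily small $\varepsilon>0$.

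*Proof.* A deterministic scheduler for $C_a$ either never quits, giving expected run-time $5$, or quits after $k$ wins, giving

$$
\tfrac52\sum_{j<k}2^{-j}+2^{-k}(4+2a^kx)=5-2^{-k}+2(a/2)^kx.\tag{2}
$$

For programs without angelic choice, $\mathsf{ert}$ is the supremum of the expected run-times over all schedulers [7, Thm. 2]. Hence $E^{\rm p}=5+2x$ for $a=2$. A randomized scheduler is a mixture of the countably many schedulers just listed, which proves (a).

For (b), fix $x$. At $X=E$, the first entry of the maximum in (1) is $E^{\rm p}(x)-1$. For small $\varepsilon$, subinvariance must therefore hold through the second entry. This forces $V^{\rm p}(2x)\le2V^{\rm p}(x)$. Consequently

$$
(E-\varepsilon V)^{\rm p}(2^k)\ge2^k\bigl(2-\varepsilon V^{\rm p}(1)\bigr),
$$

which is unbounded in $k$ for all small $\varepsilon$. ∎

## 5 Lower Bounds on the Run-Time of Loops

We get past Proposition 1 by allowing a small error in the subinvariance condition. Each iteration costs at least one unit, so an additive error of $\delta$ per iteration changes the total by a factor of at most $1+\delta$.

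### 5.1 Proof Rule Based on Laurent Invariants

**Definition 2 (Defect).** For bounded $X\colon S\to[0,\infty)$, the *defect* $\delta(X)$ is the least $\delta\ge0$ with $X\le F(X)+\delta$. For unbounded $X$, put $\delta(X)=\infty$.

The defect is stable under uniform perturbations. If $Z$ is a bounded subinvariant and $X\ge0$, then

$$
|X-Z|\le\eta\quad\Longrightarrow\quad\delta(X)\le2\eta.\tag{3}
$$

Indeed, $X\le F(Z)+\eta\le F(X+\eta)+\eta\le F(X)+2\eta$ by (P1) and (P2).

Soundness rests on a maximum principle of a standard kind.

**Lemma 3.** If $\delta(X)<\infty$, then $X\le(1+\delta(X))\cdot E$.

*Proof.* Let $0<\theta<1/(1+\delta(X))$, and put $Y=\theta X$ and $\eta=1-\theta(1+\delta(X))>0$. By (P3), $F(Y)\ge Y+\eta$. If $Y\le E+k$ for a constant $k\ge0$, then

$$
Y+\eta\le F(Y)\le F(E+k)\le E+k,
$$

so $Y\le E+(k-\eta)^+$. Starting from $k=\sup Y$, finitely many repetitions give $Y\le E$. Now let $\theta$ tend to $1/(1+\delta(X))$. ∎

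**Definition 3 (Laurent invariants).** Functions $U,I,W,V\colon S\to\mathbb R$ with $U\ge0$ form a *Laurent invariant* if

$$
\liminf_{n\to\infty}\delta(X_n)=0,\qquad\text{where}\quad X_n=\Bigl(nU+I+\frac Wn-\frac V{n^2}\Bigr)^{+}.
$$

Its *bound* is $I^++\infty\cdot U$.

**Theorem 1 (Soundness).** For every program and continuation, the bound of a Laurent invariant is at most $E$.

*Proof.* The functions $X_n$ converge pointwise to the bound. Apply Lemma 3 along a subsequence with $\delta(X_n)\to0$. ∎

Our main result is the converse.

**Theorem 2 (Completeness).** Let $S$ be countable.

(a) If $C$ has no angelic choice, there is a Laurent invariant whose bound is $E$.

(b) If $E$ is finite on $S$, there is a Laurent invariant with $I=E$ and $U=W=0$. Here $C$ may contain both kinds of choice.

### 5.2 Proof of Completeness

We first approximate $E$ by subinvariants of finite support. We then find a single direction $U$ in which such subinvariants grow at all infinite values of $E$. Finally we fit one Laurent polynomial through a sequence of them.

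Fix finite sets $S_1\subseteq S_2\subseteq\cdots$ with union $S$. Call a subinvariant *finitary* if it has finite values and finite support. By (P1) and (P3), finitary subinvariants are closed under binary maxima and under multiplication by $\theta\in[0,1]$. They are also closed under multiplication by $[R]$ for a closed set $R$.

Put

$$
Y_k=\operatorname{lfp}X.\ [S_k]\cdot\min\{F(X),k\}.
$$

**Lemma 4.** The $Y_k$ are finitary subinvariants, and they increase pointwise to $E$.

*Proof.* The fixed point equation shows that $Y_k$ is a finitary subinvariant. The truncated functionals increase with $k$ and lie below $F$, so $Y_k\le Y_{k+1}\le E$.

Let $Y=\sup_kY_k$. For each $s$ and all large $k$, we have $Y_k(s)=\min\{F(Y_k)(s),k\}$. By (P1), it follows that $Y=F(Y)$. Hence $Y\ge E$. ∎

Call $Z\colon S\to[0,\infty)$ *approximable* if, for every finite $A\subseteq S$ and every $\eta>0$, some finitary subinvariant is within $\eta$ of $Z$ on $A$. Approximable functions are closed under binary maxima and under finite-valued pointwise limits.

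**Lemma 5 (A common direction of growth).** Suppose that $C$ has no angelic choice, and let $I=[E<\infty]\cdot E$. There is $U\colon S\to[0,\infty)$, positive exactly where $E=\infty$, such that $I+\lambda U$ is approximable for every $\lambda\ge0$.

*Proof.* By (P4), the set $\{E<\infty\}$ is closed. Hence $I=\lim_k[E<\infty]\cdot Y_k$ is approximable.

Next let $t'\in\operatorname{succ}(t)$, with $p$ as in (P4). Since $Y_k\le k$, whenever $t\in S_k$ we have

$$
Y_k(t)=\min\{F(Y_k)(t),k\}\ge\min\{pY_k(t'),k\}=pY_k(t').\tag{4}
$$

Fix $s$ with $E(s)=\infty$, so that $Y_k(s)\to\infty$. Let $R$ be the least closed set containing $s$. Every $s'\in R$ is reached from $s$ by a finite chain of successors. Applying (4) along this chain shows that $Y_k(s')/Y_k(s)$ is bounded for large $k$.

Since $S$ is countable, a diagonal subsequence of

$$
[R]\cdot Y_k/Y_k(s)
$$

converges pointwise to a finite function $U_s$. We have $U_s(s)=1$, and $U_s$ vanishes where $E$ is finite. For every $\lambda\ge0$, the factor $\lambda/Y_k(s)$ is eventually at most $1$. Hence $\lambda U_s$ is approximable.

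Enumerate $\{E=\infty\}$ as $s_1,s_2,\dots$, and choose $c_j>0$ with $c_jU_{s_j}\le1$ on $S_j$. Put $U=\sup_jc_jU_{s_j}$, with the empty supremum equal to $0$. At each configuration, all but finitely many terms are at most $1$, so $U$ is finite. It is positive exactly on $\{E=\infty\}$.

The function $\lambda U$ is a limit of finite maxima of approximable functions, so it is approximable. Finally, $I+\lambda U=\max\{I,\lambda U\}$, because $I$ and $U$ have disjoint supports. ∎

*Proof of Theorem 2.* (a) Take $I$ and $U$ from Lemma 5, and start with $n_0=1$ and $A_0=\emptyset$. At the beginning of stage $k\ge1$, nonnegative values of $W$ and $V$ have been fixed on the finite set $A_{k-1}$. The stage has three steps.

1. Choose an integer $n_k\ge2n_{k-1}$ such that $W/n_k+V/n_k^2\le1/k$ on $A_{k-1}$.
2. Put $H_k=I+n_kU$. Choose a finitary subinvariant $Z_k$ with $|Z_k-H_k|\le1/k$ on $A_{k-1}$, and let $A_k=A_{k-1}\cup S_k\cup\operatorname{supp}Z_k$.
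3. On $A_k\setminus A_{k-1}$, define $W=2n_kZ_k$ and $V=n_k^2(H_k+Z_k)$.

This defines $W$ and $V$ on all of $S$. On $A_k\setminus A_{k-1}$ we have

$$
X_{n_k}=H_k+2Z_k-(H_k+Z_k)=Z_k.
$$

On the same set, for $j<k$ and $\rho=n_k/n_j\ge2$,

$$
n_jU+I+\frac W{n_j}-\frac V{n_j^2}\ \le\ H_k+2\rho Z_k-\rho^2(H_k+Z_k)\ \le\ 0,
$$

so $X_{n_j}=0$ there.

Now compare $X_{n_k}$ with $Z_k$ on all of $S$. Outside $A_k$, both vanish. On $A_k\setminus A_{k-1}$, they agree. On $A_{k-1}$, both are within $1/k$ of $H_k$. By (3), $\delta(X_{n_k})\le4/k$. We thus have a Laurent invariant, and its bound is $I+\infty\cdot U=E$.

(b) Put $I=E$ and $U=W=0$, and modify stage $k$ as follows. Choose $n_k>n_{k-1}$ so large that, with $\eta=(n_{k-1}/n_k)^2$,

$$
V/n_k^2\le1/k\quad\text{and}\quad\eta E\le1/(2k)\qquad\text{on }A_{k-1}.
$$

By Lemma 4, choose $m$ with $E-Y_m\le1/(2k)$ on $A_{k-1}$, and put $Z_k=(1-\eta)Y_m$. Then $|Z_k-E|\le1/k$ on $A_{k-1}$, and $E-Z_k\ge\eta E$ everywhere.

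Define $A_k$ as before, and set $V=n_k^2(E-Z_k)$ on $A_k\setminus A_{k-1}$. On this set $X_{n_k}=Z_k$. For $j<k$ we have $V/n_j^2\ge(E-Z_k)/\eta\ge E$ there, and so $X_{n_j}=0$. The same comparison as in (a) gives $\delta(X_{n_k})\le4/k$. ∎

### 5.3 Proof Rule Based on Local Invariants

A Laurent invariant still involves the limit inferior of one sequence of numbers. Our second rule removes it. Each configuration receives a level and one auxiliary value, and is checked only at its own level and the next.

**Definition 4 (Local invariants).** Let $I,U,J\colon S\to[0,\infty)$ and $\ell\colon S\to\{1,2,\dots\}$. Suppose that $I$, $U$ and $J$ are bounded on each level set of $\ell$, and that $\ell(s')\le\ell(s)+1$ whenever $s'\in\operatorname{succ}(s)$. Put

$$
L_n=[\ell<n]\cdot\max\{I,nU\}+[\ell=n]\cdot J.
$$

These functions form a *local invariant* if every $s\in S$ satisfies, with $k=\ell(s)$,

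$$
\begin{aligned}
I(s)&\le F(I)(s),&\qquad L_k(s)&\le F(L_k)(s)+\tfrac1k,\\
U(s)&\le D(U)(s),&\qquad L_{k+1}(s)&\le F(L_{k+1})(s)+\tfrac1{k+1}.
\end{aligned}
$$

Its *bound* is $I+\infty\cdot U$.

Here $k$ only records the level before the step, like the logical variable in the usual variant rule for termination.

**Theorem 3 (Soundness of local invariants).** For every program and continuation, the bound of a local invariant is at most $E$.

*Proof.* Each $L_n$ is bounded. We show that $\delta(L_n)\le1/n$. Fix $s$, and let $k=\ell(s)$.

If $n<k$, then $L_n(s)=0$. The cases $n=k$ and $n=k+1$ are premises of the rule. If $n\ge k+2$, then $L_n=\max\{I,nU\}$ at $s$ and on $\operatorname{succ}(s)$. By (P1) and (P5),

$$
F(L_n)(s)\ge\max\{F(I)(s),\,nD(U)(s)\}\ge L_n(s).
$$

Lemma 3 now gives $L_n\le(1+1/n)E$. Let $n\to\infty$. ∎

**Theorem 4 (Completeness of local invariants).** Let $S$ be countable, and let all distributions in $C$ have finite support. If $C$ has no angelic choice, or if $E$ is finite on $S$, there is a local invariant whose bound is $E$.

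*Proof.* In the first case, take $I$ and $U$ from Lemma 5. In the second, take $I=E$ and $U=0$, and use Lemma 4. In both cases $\max\{I,nU\}$ is approximable for every $n$. Also $I\le F(I)$, since $I$ equals $E$ on a closed set and vanishes elsewhere.

Start with $A_0=\emptyset$. For $n\ge1$, choose a finitary subinvariant $Z_n$ within $1/(2n)$ of $\max\{I,nU\}$ on $A_{n-1}$, and put

$$
A_n=A_{n-1}\cup S_n\cup\operatorname{supp}Z_n\cup\bigcup_{s\in A_{n-1}}\operatorname{succ}(s).
$$

This set is finite by (P5). On $A_n\setminus A_{n-1}$, define $\ell=n$ and $J=Z_n$.

All level sets are finite, and the level rises by at most one in a step. Moreover $|L_n-Z_n|\le1/(2n)$ everywhere, so (3) gives $L_n\le F(L_n)+1/n$ for every $n$.

It remains to prove $U\le D(U)$. Fix $s$, and let $M\ge0$ bound $I$ on $\operatorname{succ}(s)$. For $n\ge\ell(s)+2$, properties (P2) and (P5) give

$$
nU(s)\le F(L_n)(s)+1\le F(nU+M)(s)+1\le nD(U)(s)+K_s+M+1.
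$$

Divide by $n$ and let $n\to\infty$. ∎

## 6 Infinite Run-Times under Angelic Choice

Theorems 2 and 4 leave out programs that have both angelic choice and infinite run-times. We show that a more elaborate formula would not cover them.

A *template* is a semialgebraic function $\Phi\colon\mathbb R^m\times\mathbb R^d\to[0,\infty)$. Together with $d$ functions $\varphi\colon S\to\mathbb R^d$, it defines the family

$$
X_t(s)=\Phi(t,\varphi(s)),\qquad t\in\mathbb R^m.
$$

Both families in Section 5 have this form, with $m=1$ and $d=4$.

Consider the following loop over $i,x\in\mathbb N$, where the guard $\xi$ is true with probability $2^{-x}$:

$$
\texttt{while}\,(i>0)\,\bigl\{\ \{x:=x+1\}\ \Diamond\ \{\texttt{if}\,(\xi)\,\{i:=i-1;\ x:=0\}\ \texttt{else}\ \{\texttt{halt}\}\}\ \bigr\}.
$$

Take the continuation $f=\infty$, which models a diverging program after the loop. We identify configurations with the pairs $(i,x)$.

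**Theorem 5 (No template is complete).** For this program, $E=\infty$ everywhere. However, for every template with $m$ parameters and every $\varphi$,

$$
\sup\{X_t(m,0)\ :\ t\in\mathbb R^m,\ X_t\le F(X_t)+1\}<\infty.
$$

In particular, no Laurent invariant and no local invariant has bound $E$.

*Proof.* We have $F(X)(0,x)=\infty$ and, for $i>0$,

$$
F(X)(i,x)=2+\min\bigl\{X(i,x+1),\ 2^{-x}\bigl(2+X(i-1,0)\bigr)\bigr\}.
$$

If $E(i-1,0)=\infty$, then $E(i,x)=2+E(i,x+1)$ for all $x$, which forces $E(i,x)=\infty$. Induction on $i$ proves the first claim.

Now let $X$ have finite values and satisfy $X\le F(X)+1$. Write $y_i=X(i,0)$. For $i>0$, use the first entry of the minimum $x$ times and then the second entry. This gives

$$
y_i\le3x+3+2^{-x}(2+y_{i-1}).
$$

With $x=\lceil\log_2(2+y_{i-1})\rceil$, we obtain

$$
y_i\le3\log_2(2+y_{i-1})+7.\tag{5}
$$

The map $t\mapsto(X_t(0,0),\dots,X_t(m,0))$ from $\mathbb R^m$ to $\mathbb R^{m+1}$ is semialgebraic. Semialgebraic maps do not increase dimension, and a semialgebraic subset of $\mathbb R^{m+1}$ of dimension at most $m$ lies in the zero set of a nonzero polynomial [3, Sect. 2.8]. Let $P$ be such a polynomial for the image of this map.

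Suppose that the supremum in the theorem is infinite, and choose admissible parameters along which $y_m\to\infty$. By (5), all of $y_0,\dots,y_m$ tend to infinity, and $y_j=o(y_i^{\,c})$ for all $i<j\le m$ and $c>0$. Order the monomials of $P$ lexicographically, with $y_0$ most significant. The ratio of the leading monomial to any other then tends to infinity. Hence $P(y_0,\dots,y_m)\ne0$ eventually, a contradiction. ∎

This explains the role of (P4). Under demonic choice, a configuration inherits a fixed fraction of the value of each successor, and one scale of growth suffices. Angelic choice can force infinitely many exponentially separated scales.

## 7 Case Studies

### 7.1 The Symmetric Random Walk

For the walk on $\mathbb N$ that stops at $0$, the functional is

$$
F(X)(x)=1+[x>0]\cdot\bigl(1+\tfrac12X(x-1)+\tfrac12X(x+1)\bigr).
$$

The analysis in [7] uses an $\omega$-invariant made of sums of binomial coefficients. In our format, the classical gambler's-ruin parabola is enough. Take $U=x$, $I=-2x^2$ and $W=V=0$.

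The polynomial $q(x)=nx-2x^2$ satisfies $2+\frac12q(x-1)+\frac12q(x+1)=q(x)$ and $q(0)=0$. Hence $X_n=q^+$ is bounded and has defect $0$. By Theorem 1, $E(x)=\infty$ for all $x>0$.

### 7.2 A Finite Run-Time without an Optimal Scheduler

For $C_2$, let $v(x)=x\log_2x$, with $v(0)=0$. Take $U=W=0$ and

$$
(I^{\rm p},I^{\rm q},I^{\rm c})=(5+2x,\ 2+2x,\ 1+2x),\qquad(V^{\rm p},V^{\rm q},V^{\rm c})=(2v,\ v,\ v).
$$

Each $X_n$ is bounded, since $v$ is superlinear. Since $v$ is nondecreasing on $\mathbb N$, the last two lines of (1) produce no defect. For the first line, let $n\ge2$ and distinguish two cases.

- If $v(x)\ge n^2$, quitting gives $X_n^{\rm p}(x)\le2+X_n^{\rm q}(x)$.
- If $v(x)<n^2$, betting leaves a defect of at most $2x/n^2$, because $v(2x)=2v(x)+2x$. This is at most $2/n$ for $x\le n$, and less than $2/\log_2n$ for $x>n$.

Thus $\delta(X_n)\le2/\log_2n\to0$, and Theorem 1 proves the exact lower bound $5+2x$.

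There is also an explicit local invariant with the same $I$ and with $U=0$. At all three locations, let $\ell(x)$ be the least $k\ge1$ with $x<2^{k^2}$. For $x\ge1$, let $d(x)$ be the largest $d$ with $\ell(2^dx)=\ell(x)$, and put

$$
J^{\rm p}(x)=5+2x-2^{-d(x)}.
$$

Put $J=I$ elsewhere. At a playing configuration with $x\ge1$, the inequality for $L_k$ holds without error, by quitting if $d(x)=0$ and by betting otherwise. The inequality for $L_{k+1}$ has an error only if $\ell(2x)=k+1$. In that case $d(2x)=2k$, and the error is $2^{-2k-1}\le1/(k+1)$. The remaining conditions are immediate from (1).

### 7.3 An Infinite Supremum of Finite Run-Times

For $C_4$, every deterministic scheduler has finite expected run-time by (2). Keep the Laurent coefficients of Section 7.2 at the locations $\rm q$ and $\rm c$. At $\rm p$, take $U=\sqrt x$, $I=W=0$ and $V=x$, so that

$$
X_n^{\rm p}(x)=\bigl(n\sqrt x-x/n^2\bigr)^+.
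$$

Let $n\ge4$. There are three ranges of $x$.

- For $x\le n^2$, betting gives at least $\frac52+n\sqrt x-2x/n^2\ge X_n^{\rm p}(x)$.
- For $n^2<x<n^6$, we have $\log_2x\le n^2$, so quitting gives at least $X_n^{\rm q}(x)\ge x\ge n\sqrt x$.
- For $x\ge n^6$, we have $X_n^{\rm p}(x)=0$.

Hence $\delta(X_n)=0$, and Theorem 1 gives $E^{\rm p}(x)=\infty$ for all $x\ge1$.

## 8 Conclusion

On countable state spaces, the infinite sequences in the lower-bound rule of [7] can be replaced by four functions without losing completeness, even when no scheduler attains the run-time. For finite run-times, two functions suffice and angelic choice is allowed. With finite-support sampling, the proof obligations can be made local in both cases. Theorem 5 shows that semialgebraic families cannot cover the remaining case of angelic choice with infinite run-times.

As in [7], completeness is semantic: we do not claim that the functions are computable or have closed forms. The proofs also use the positive cost of each iteration, through (P3). They do not cover weakest pre-expectations or cost models with free iterations.

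## References

1. Abate, A., Giacobbe, M., Roy, D.: Quantitative supermartingale certificates. CAV (2025)
2. Batz, K., Biskup, T.J., Katoen, J.-P., Winkler, T.: Programmatic strategy synthesis: Resolving nondeterminism in probabilistic programs. POPL (2024). arXiv:2311.06889
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
4. Chatterjee, K., Quatmann, T., Schäffeler, M., Weininger, M., Winkler, T., Zilken, D.: Fixed point certificates for reachability and expected rewards in MDPs. TACAS (2025)
5. Feng, S., Chen, M., Su, H., Kaminski, B.L., Katoen, J.-P., Zhan, N.: Lower bounds for possibly divergent probabilistic programs. OOPSLA (2023)
6. Hark, M., Kaminski, B.L., Giesl, J., Katoen, J.-P.: Aiming low is harder: Induction for lower bounds in probabilistic program verification. POPL (2020). arXiv:1904.01117
7. Kaminski, B.L., Katoen, J.-P., Matheja, C., Olmedo, F.: Weakest precondition reasoning for expected run-times of probabilistic programs. ESOP (2016). arXiv:1601.01001
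8. Kura, S., Unno, H., Tsukada, T.: Supermartingales for unique fixed points: A unified approach to lower bound verification. PLDI (2026). arXiv:2504.04132
9. Majumdar, R., Sathiyanarayana, V.R.: Positive almost-sure termination: Complexity and proof rules. POPL (2024). arXiv:2310.16145
10. Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof rules for probabilistic termination. POPL (2025). arXiv:2404.19724
11. Mertens, J.-F., Samuel-Cahn, E., Zamir, S.: Necessary and sufficient conditions for recurrence and transience of Markov chains, in terms of inequalities. J. Appl. Probab. 15 (1978)
12. Ornstein, D.: On the existence of stationary optimal strategies. Proc. Amer. Math. Soc. 20 (1969)
13. Verscht, L., Mertens, H., Batz, K., Junges, S., Kaminski, B.L., Katoen, J.-P.: Multiobjective preexpectation reasoning for probabilistic programs. arXiv:2608.13268 (2026)
14. Wang, L.-D., Chen, Y., Zhang, Y.-H.: Non-(strong, geometrically) ergodicity criteria for discrete time Markov chains on general state. arXiv:2503.18046 (2025)
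15. Wang, P., Fu, H., Goharshady, A.K., Chatterjee, K., Qin, X., Shi, W.: Cost analysis of nondeterministic probabilistic programs. PLDI (2019). arXiv:1902.04659
16. Woess, W.: Denumerable Markov Chains. European Mathematical Society (2009)

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $B$ be a subprogram occurrence, and let $g$ be the continuation passed to it when $X=E$. We show $\mathsf{ert}[B](g)\le\mathsf{ert}_E[B](g)$ by induction on $B$. All cases except loops follow from Table 1 and monotonicity.

If $B$ is loop $i$, then $g=f_i^E$, and the body receives $E(i,\cdot)$. By the induction hypothesis,

$$
1+[\neg\xi_i]\cdot g+[\xi_i]\cdot\mathsf{ert}[B_i](E(i,\cdot))\le F(E)(i,\cdot)=E(i,\cdot).
$$

A least fixed point lies below every prefixed point, so $\mathsf{ert}[B](g)\le E(i,\cdot)$, as required.

For the converse, pass continuations through $C$ using $\mathsf{ert}$ itself, starting with $f$. When loop $i$ receives $g$, define $X(i,\cdot)$ as its $\mathsf{ert}$ with respect to $g$, and pass $X(i,\cdot)$ to its body. By structural induction, $\mathsf{ert}_X$ and $\mathsf{ert}$ agree on every subprogram at the continuation it receives. The fixed point equations of the loops then say that $F(X)=X$. Hence $E\le X$, and

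$$
\mathsf{ert}_E[C](f)\le\mathsf{ert}_X[C](f)=\mathsf{ert}[C](f).\qquad∎
$$

### A.2 Proof of Lemma 2

Unfold Definition 1 and omit all branches of probability zero. This gives $F(X)(s)=1+G_s(X)$, where $G_s$ is a term of finite depth. Its leaves are constants in $[0,\infty]$ and variables $X(s')$. Its inner nodes are binary maxima, binary minima, and countable sums

$$
c+\sum_jp_jG_j,\qquad c\in\{0,1\},\quad p_j>0,\quad\sum_jp_j=1.
$$

Minima arise only from angelic choice. Let $\operatorname{succ}(s)$ be the countable set of configurations whose variables occur in $G_s$.

Every leaf is monotone, preserves increasing suprema, and satisfies

$$
G(X+k)\le G(X)+k,\qquad G(\theta X)\ge\theta G(X).
$$

Each kind of inner node preserves these four properties; for sums, preservation of suprema is monotone convergence. This proves (P1) and (P2). It also proves (P3), since

$$
F(\theta X)(s)\ge1+\theta G_s(X)=\theta F(X)(s)+1-\theta.
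$$

For (P4), choose an occurrence of $X(s')$ in $G_s$, and let $p$ be the product of the weights on the path to it. In the absence of minima, $G_s(X)\ge pX(s')$.

For (P5), the term for $D(X)(s)$ is $G_s$ with every finite constant, including each $c$, replaced by $0$. Its constants are $0$ or $\infty$, so it is positively homogeneous, and it lies below $F(X)(s)$. If all distributions have finite support, then $G_s$ is a finite term. In that case $\operatorname{succ}(s)$ is finite, and we can take $K_s$ to be one plus the sum of the finite constants in $G_s$. ∎
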